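# Primal Decomposition with Locally Sampled Costs: How Fast Can the Sampling Balls Shrink?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study distributed primal decomposition for convex problems with one coupling constraint and unknown costs. Each agent fits a convex interpolant to exact cost values, sampled in a shrinking ball around its current iterate. The existing theory does not cover this rule, because the estimates need not converge uniformly. For radii of order $t^{-1/\beta}$, we ask which exponents $\beta$ guarantee optimality for every choice of interpolants. We assume full-dimensional compact local sets in dimension $n\ge3$, Slater's condition, uniformly Lipschitz interpolants, standard nonincreasing step sizes, and that all samples are kept. With two or more samples per iteration, the critical exponent is exactly $n/2$: above it all limit points are almost surely optimal, and below it the algorithm can fail for every realization of the samples. With one sample per iteration, the critical exponent is strictly larger. Failure is possible for $\beta<n/2+1/4-1/(4n)$, and convergence holds for $\beta>n/2+1/4$. The convergence results require no smoothness, while the counterexamples have quadratic costs.

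**Index Terms:** Primal Decomposition, Convex Interpolation, Local Sampling, Lower Bounds

## I. Introduction

In constraint-coupled optimization, the agents of a network minimize a sum of private costs while sharing a resource. Primal decomposition gives each agent an allocation of the resource, which neighbors adjust by comparing Lagrange multipliers [2], [3]. Camisa, Benevento and Notarstefano [1] adapted this method to unknown costs, assuming that an oracle supplies estimates that converge uniformly to them. Learning and distributed optimization are also combined in [4], for quadratic parametric models.

The experiments in [1, Sec. VI] go beyond that assumption. The estimate is built from an arbitrary solution of a convex interpolation problem related to [5]. One sample is added per iteration and, after an initial phase, it is drawn from a shrinking ball around the current iterate. Such samples typically accumulate at a single point, so they do not determine the cost elsewhere. This leaves open whether local sampling can replace uniform convergence, and how local it can be.

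Our contribution is an answer for radii $r_t=r_0(t+1)^{-1/\beta}$ and local dimension $n\ge3$. Under the assumptions of Section II, which include uniformly Lipschitz interpolants and retention of all samples, we prove the following.

| Samples per iteration | Can fail if | Converges almost surely if |
|---|---|---|
| two or more | $\beta<\frac n2$ | $\beta>\frac n2$ |
| one | $\beta<\frac n2+\frac14-\frac1{4n}$ | $\beta>\frac n2+\frac14$ |

Thus a second sample changes the exponent, and further samples do not. For $n=3$, the dimension tested in [1], radii $t^{-0.63}$ always succeed with two samples and can fail with one. The lower bounds concern this scheme with a worst-case solution of the interpolation problem. They do not apply to all methods that use function values, for which see [6].

The closest earlier results assume exact gradients. The scheme then resembles Kelley's method [7], and the relevant count $\epsilon^{-n/2}$ is classical in polyhedral approximation [8], [9]. Our simpler counterexample borrows the use of separated points on a sphere from the standard bad instance for Kelley's method [10, Sec. 3.3.2]. With values alone, the slopes at old samples can change at every refit. We must therefore count how often an interpolant can underestimate the next sample, which is a one-sided, noiseless relative of the eluder dimension [11]. Lipschitz continuity gives the count $O(\epsilon^{-n})$, and we know of no better earlier bound. Our proofs pair regions of Macbeath type with their polars, an idea from polytope approximation [12]. An advantage of two evaluations is known in stochastic zeroth-order optimization [13], where the two share the same noise. Here the values are exact.

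Section II gives the assumptions and Section III the algorithm. Section IV proves the counting bounds, from which Section V derives convergence. Section VI constructs the counterexamples.

## II. Problem Statement

We write $|\cdot|$ for the Euclidean norm and $B(x,r)$ for a closed ball. The set $\partial_\epsilon f(z)$ consists of the slopes $\gamma$ with $f(x)\ge f(z)+\gamma^\top(x-z)-\epsilon$ for all $x$.

### A. Constraint-coupled Set-up

A fixed, connected, undirected network of $N\ge2$ agents, with Laplacian $L$, must solve
$$
f^\star=\min\Big\{\sum_{i=1}^N f_i(x_i)\ :\ \sum_{i=1}^N g_i(x_i)\le b,\ \ x_i\in X_i\Big\}.\tag{1}
$$

**Assumption II.1 (Problem).** The functions $f_i,g_i:\mathbb R^n\to\mathbb R$ are convex. Each $X_i$ is compact and convex, with nonempty interior. Some point of $X=\prod_iX_i$ satisfies the coupling constraint strictly.

The coupling constraint then has a Lagrange multiplier $\mu^\star\ge0$. We fix a penalty $M>\mu^\star$.

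### B. Interpolating Oracles

At iteration $t$, agent $i$ knows $f_i$ on a finite nonempty set $Z_i^t\subset X_i$. The oracle of [1, Sec. VI] finds slopes $\gamma_z$ such that
$$
f_i(z)+\gamma_z^\top(z'-z)\le f_i(z')\qquad\text{for all }z,z'\in Z_i^t,\tag{2}
$$
and returns
$$
f_i^t(x)=\max_{z\in Z_i^t}\big\{f_i(z)+\gamma_z^\top(x-z)\big\}.\tag{3}
$$
Our counterexamples use exactly this oracle. The convergence theorem allows any oracle with the following property.

**Assumption II.2 (Oracles).** Each $f_i^t$ is convex, agrees with $f_i$ on $Z_i^t$, and is $G$-Lipschitz on $X_i$, for a constant $G$ independent of $t$ and of the samples.

The Lipschitz bound can be enforced by adding sufficiently large box constraints to (2).

## III. Distributed Primal Decomposition with Local Sampling

Fix a number $K\ge1$ of samples per iteration and radii $r_t=r_0(t+1)^{-1/\beta}$, with $r_0,\beta>0$. The initial allocations satisfy $\sum_iy_i^0=b$. The initial sets $Z_i^0$ are arbitrary, so they may come from a phase of global exploration.

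**Algorithm 1** (agent $i$, iteration $t=0,1,\dots$)

1. Obtain $f_i^t$ from the oracle.
2. Compute a solution $(x_i^t,\rho_i^t)$ of
$$
\min\{f_i^t(x_i)+M\rho_i\ :\ g_i(x_i)\le y_i^t+\rho_i,\ x_i\in X_i,\ \rho_i\ge0\}\tag{4}
$$
and a Lagrange multiplier $\mu_i^t$ of its first constraint.
3. Exchange multipliers with the neighbors and set $y_i^{t+1}=y_i^t+\alpha^t(L\mu^t)_i$.
4. Draw $K$ independent uniform points of $X_i\cap B(x_i^t,r_t)$, evaluate $f_i$ there, and add them to $Z_i^t$ to form $Z_i^{t+1}$.

All choices in steps 1 and 2 may be arbitrary measurable functions of the past.

**Assumption III.1 (Step sizes).** The sequence $\alpha^t>0$ is nonincreasing, $\sum_t\alpha^t=\infty$, and $\sum_t(\alpha^t)^2<\infty$.

The optimality conditions of (4) give $0\le\mu_i^t\le M$ and
$$
x_i^t\in\arg\min_{X_i}(f_i^t+\mu_i^tg_i),\qquad
M\rho_i^t=M\big(g_i(x_i^t)-y_i^t\big)_+=\mu_i^t\big(g_i(x_i^t)-y_i^t\big).\tag{5}
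$$

## IV. Algorithm Analysis: Preliminary Results

This section is deterministic and concerns a single convex function. The symbol $\lesssim$ hides constants depending only on $n$, $G$ and fixed exponents.

### A. Deceptive Sequences

Let $f:\mathbb R^n\to\mathbb R$ be convex and $G$-Lipschitz. Take $z_1,\dots,z_m\in B(0,G)$, subgradients $\gamma_s\in\partial f(z_s)$, and $0<\epsilon\le1/2$.

We call the sequence **$\epsilon$-deceptive** if for all $s<t$ there is $\gamma_{st}\in B(0,G)$ such that $a_{st}(x)=f(z_s)+\gamma_{st}^\top(x-z_s)$ satisfies
$$
a_{st}(z_u)\le f(z_u)\quad(u<t),\qquad a_{st}(z_t)\le f(z_t)-\epsilon.\tag{6}
$$
This holds when each $f(z_t)$ is underestimated by $\epsilon$ by some convex $G$-Lipschitz interpolant of the earlier values.

We call it **balanced** if, in addition, each $s$ has a number $R_s\in[0,2G]$, a unit vector $\nu_s$ and slopes $\gamma_s^-,\gamma_s^0,\gamma_s^+$ such that:

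- these three slopes and all $\gamma_{st}$, $t>s$, lie in $B(\gamma_s,R_s)$;
- $\gamma_s^0\in\partial_\epsilon f(z_s)$, and $f(z_s)+(\gamma_s^\pm)^\top(z_u-z_s)\le f(z_u)+\epsilon$ for $u\le s$;
- $\pm\nu_s^\top(\gamma_s^\pm-\gamma_s^0)\ge R_s/8$.

Balance means that the uncertainty about the slope is two-sided in some direction. It is the property that a second sample will provide. Both notions pass to subsequences.

For the rest of the section, replace $f$ by $f+|\cdot|^2/2$ and add $z_s$ to every slope whose first index is $s$. This preserves (6) and balance, and all slopes remain $O(G)$. By strong convexity we gain
$$
|z_s-z_t|\le|\gamma_s-\gamma_t|,\qquad B(\gamma_t,\sqrt\delta)\subset\partial_\delta f(z_t)\quad(\delta>0).\tag{7}
$$

### B. Primal and Dual Packings

Consider an $\epsilon$-deceptive sequence. Fix $0<\delta\le\epsilon$ and a closed ball $\Gamma$ containing all $\gamma_{st}$ and all $B(\gamma_t,\sqrt\delta)$. Define
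$$
a_t(x)=f(z_t)+\gamma_t^\top(x-z_t),\qquad \ell_t(\gamma)=\gamma^\top z_t-f(z_t),\qquad\phi_t=\max_{u\le t}\ell_u,
$$
$$
C_t=\{\gamma\in\Gamma:\phi_t(\gamma)\le\ell_t(\gamma)+\delta\},
$$
$$
P_t=\{x:|w^\top(x-z_t)|<\delta/4\ \text{ for all }w\in C_t-C_t\}.
$$
The set $C_t$ contains the slopes at $z_t$ that are nearly consistent with the first $t$ values. On $P_t$, these slopes give nearly the same prediction. Note that $\phi_m(\gamma_t)=\phi_t(\gamma_t)=\ell_t(\gamma_t)$. By (7), $C_t\supset B(\gamma_t,\sqrt\delta)$, and hence $P_t\subset B(z_t,\sqrt\delta)$.

**Lemma IV.1.** *Let $A$ be an affine function with slope in $\Gamma$ and $A(z_v)\le f(z_v)$ for all $v\le u$. Put $\Delta=f(z_u)-A(z_u)$. Then*
$$
|A-a_u+\Delta|<(\delta+\Delta)/4\quad\text{on }P_u,
$$
*and in particular $A<a_u+\delta/4$ on $P_u$. Moreover, the sets $P_t$ are pairwise disjoint.*

*Proof.* Let $\xi$ be the slope of $A$. The convex function $\phi_u-\ell_u$ vanishes at $\gamma_u$ and is at most $\Delta$ at $\xi$. Hence $\frac{\delta}{\delta+\Delta}(\xi-\gamma_u)\in C_u-C_u$. The inequality follows because $A(x)-a_u(x)+\Delta=(\xi-\gamma_u)^\top(x-z_u)$.

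For $s<t$, apply the inequality to $a_{st}$ on $P_s$, to $a_{st}$ on $P_t$, and to $a_t$ on $P_s$. At a common point we would obtain
$$
a_s-\delta/4<a_{st}<a_t-\epsilon/2<a_s+\delta/4-\epsilon/2,
$$
which contradicts $\delta\le\epsilon$. ∎

The next lemma combines this packing with a packing in the space of slopes.

**Lemma IV.2.** *Let $D\ge\sqrt\delta$ bound the diameter of the sequence. Let $J$ be a set of indices with $\operatorname{diam}C_t\le R$ for $t\in J$. Then*
$$
(\#J)^2\lesssim\delta^{-n-1}DR\,\operatorname{vol}(\Gamma)\,S,\qquad S=\sum_{t\in J}\operatorname{vol}P_t.
$$

*Proof.* By John's theorem, there are points $c_t$ and origin-centered ellipsoids $E_t$ with $c_t+E_t\subset C_t\subset c_t+nE_t$. For $V\in2^{\mathbb Z}$, let $J_V$ consist of the $t\in J$ with $V\le\operatorname{vol}E_t<2V$.

The set $P_t-z_t$ contains the interior of $\frac\delta{8n}E_t^\circ$, where $E_t^\circ$ is the polar ellipsoid. Thus $\operatorname{vol}P_t\gtrsim\delta^n/V$ for $t\in J_V$, and
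$$
\#J_V\lesssim V\delta^{-n}S.\tag{8}
$$

For $t\in J_V$, define
$$
Q_t=\{(\gamma,v):\gamma\in c_t+\tfrac12E_t,\ \ \ell_t(\gamma)\le v\le\ell_t(\gamma)+\delta\},
$$
which has volume $\gtrsim\delta V$. The function $\phi_m-\ell_t$ is nonnegative, $D$-Lipschitz and zero at $\gamma_t$. All the $Q_t$ therefore lie in
$$
\{(\gamma,v):\gamma\in\Gamma,\ \ \phi_m(\gamma)-DR\le v\le\phi_m(\gamma)+\delta\}.
$$
Since $R\ge\sqrt\delta$, this region has volume at most $2DR\operatorname{vol}\Gamma$.

We claim that these sets have bounded overlap. Fix $(\gamma,v)$, let $t\in J_V$ be the largest index with $(\gamma,v)\in Q_t$, and let $s\in J_V$ be any such index. Then $|\ell_s(\gamma)-\ell_t(\gamma)|\le\delta$, while $\ell_s-\ell_t\le\delta$ on $\gamma+\frac12E_t\subset C_t$. By symmetry of $E_t$,
$$
z_s-z_t\in4\delta E_t^\circ,\qquad \phi_s\le\phi_t\le\ell_t+\delta\le\ell_s+4\delta\quad\text{on }\gamma+\tfrac12E_t.
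$$
Contracting $\gamma+\frac12E_t$ toward $\gamma_s$ with ratio $1/4$ gives a translate of $\frac18E_t$ inside $C_s$. Hence $P_s-z_s\subset\delta E_t^\circ$, and so $P_s\subset z_t+5\delta E_t^\circ$. The last set has volume $\lesssim\delta^n/V$. The $P_s$ are disjoint and have volume $\gtrsim\delta^n/V$, which proves the claim.

It follows that
$$
\#J_V\lesssim DR\operatorname{vol}(\Gamma)/(\delta V).\tag{9}
$$
The sum over $V\in2^{\mathbb Z}$ of the smaller of the bounds (8) and (9) is at most a constant times their geometric mean. ∎

### C. Length of Deceptive Sequences

**Proposition IV.3.** *For every $\sigma>n/2+1/4$, an $\epsilon$-deceptive sequence has length $m\lesssim\epsilon^{-\sigma}$.*

*Proof.* Fix $\kappa>0$ with $(1+\kappa)(n/2+1/4)<\sigma$. Put $\delta=\epsilon^{1+\kappa}$ and $\Gamma=B(0,2G+1)$. Decreasing $\epsilon$ preserves (6), so we may assume that $\epsilon$ is small in terms of $\kappa$ and $G$.

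Partition $\Gamma$ into $O(\delta^{-n/2})$ cells of diameter at most $\sqrt\delta$, and group the indices by the cell containing $\gamma_t$. We first show that a line meets only $O(1)$ sets $P_t$ of one group.

For $s,u$ in one group, (7) gives
$$
0\le(a_u-a_s)(z_u)\le(\gamma_u-\gamma_s)^\top(z_u-z_s)\le\delta,
$$
so $|a_u-a_s|\le2\delta$ on $P_u$. For $s<t$ and $u\le t$ in the group, Lemma IV.1 shows that $A=a_{st}-a_s$ satisfies
$$
A\le3\delta\ \text{ on }P_u,\qquad A\ge-\delta\ \text{ on }P_s,\qquad A\le2\delta-\epsilon/2\ \text{ on }P_t.
$$
Choose a point $x_u$ of the line in each $P_u$ of the group that it meets. Then $A(x_s)-A(x_t)\ge\epsilon/4$ and $A(x_u)-A(x_s)\le4\delta$. Since $A$ is $2G$-Lipschitz, the chosen points are $\epsilon/(8G)$-separated. Since $A$ is affine, whenever $x_s$ lies between $x_u$ and $x_t$ we have
$$
|x_u-x_s|\le(16\delta/\epsilon)\,|x_s-x_t|\le\epsilon^{\kappa/2}|x_s-x_t|.\tag{10}
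$$

Take any subset of the chosen points and remove the point $x_t$ of largest index. On either side of $x_t$, apply (10) with $x_s$ the nearest remaining point. This splits the subset into two parts, each of diameter at most $\epsilon^{\kappa/2}$ times its own. The initial diameter is at most $3\sqrt\delta\le1$. After $k=\lceil4/\kappa\rceil$ rounds, every part has diameter at most $\epsilon^2<\epsilon/(8G)$, and so has at most one point. The line therefore meets fewer than $2^{k+1}$ sets.

Let $\pi_j$ be the projection along the $j$th coordinate axis. The sets of a group lie in a ball of radius $2\sqrt\delta$, so the line bound gives
$$
\sum_{t\text{ in the group}}\operatorname{vol}_{n-1}(\pi_jP_t)\lesssim\delta^{(n-1)/2}.
$$
Put $d_t=\operatorname{diam}C_t$. Some $w\in C_t-C_t$ has a coordinate with $|w_j|\ge d_t/\sqrt n$. The chords of $P_t$ in direction $j$ then have length $\lesssim\delta/d_t$. Summing over directions and groups yields
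$$
\sum_{t=1}^m d_t\operatorname{vol}P_t\lesssim\delta\cdot\delta^{(n-1)/2}\cdot\delta^{-n/2}=\sqrt\delta.
$$
For $J=\{t:R/2<d_t\le R\}$, we thus have $S\lesssim\sqrt\delta/R$, and Lemma IV.2 gives $\#J\lesssim\delta^{-n/2-1/4}$. There are $O(\log(1/\delta))$ dyadic values of $R$ to consider, and the choice of $\kappa$ completes the proof. ∎

**Proposition IV.4.** *A balanced $\epsilon$-deceptive sequence has length $m\lesssim\epsilon^{-n/2}\log(1/\epsilon)$.*

*Proof.* First suppose $R_s\le\sqrt\epsilon$. If $t>s$ and $|\gamma_s-\gamma_t|\le\sqrt\epsilon/2$, then (6) and (7) give the contradiction
$$
\epsilon\le f(z_t)-a_{st}(z_t)\le(\gamma_t-\gamma_{st})^\top(z_t-z_s)\le3\epsilon/4.
$$
The subgradients at such indices are therefore $\sqrt\epsilon/2$-separated, so there are $O(\epsilon^{-n/2})$ of them.

Group the other indices so that, in each group:

- $R/2<R_s\le R$ for a common value $R=2^k\sqrt\epsilon$, $k\ge1$;
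- the slopes $\gamma_s^0$ lie in a set of diameter at most $R/64$;
- the vectors $\nu_s$ are within $1/64$ of a common unit vector $\nu$.

This needs $O(\log(1/\epsilon))$ values of $R$, and $O(R^{-n})$ groups for each. Treat a group as a sequence of its own, with $\delta=\epsilon$, $D=3R$, and $\Gamma$ the ball of radius $3R$ about one of its $\gamma_s^0$. For all $s,t$ in the group,
$$
\pm\nu^\top(\gamma_t^\pm-\gamma_s^0)\ge\frac R{16}-\frac{2R}{64}-\frac R{64}=\frac R{64}.\tag{11}
$$

For $\bullet\in\{-,0,+\}$, let $A_u^\bullet(x)=f(z_u)-\epsilon+(\gamma_u^\bullet)^\top(x-z_u)$. By balance, $A_u^0\le f$ everywhere, and $A_u^\pm\le f$ at all $z_v$ with $v\le u$. For $s\le t$, Lemma IV.1 gives
$$
A_u^\bullet\ge a_u-\tfrac32\epsilon\ \text{ on }P_u,\qquad A_t^\pm\le a_s+\tfrac14\epsilon\ \text{ on }P_s,\qquad A_s^0\le a_t+\tfrac14\epsilon\ \text{ on }P_t.
$$
Thus $A_t^\pm-A_s^0$ is at most $2\epsilon$ on $P_s$ and at least $-2\epsilon$ on $P_t$. If $x\in P_t$ and $x+\tau\nu\in P_s$, then $\tau\nu^\top(\gamma_t^\pm-\gamma_s^0)\le4\epsilon$ for both signs. By (11), $|\tau|\le256\epsilon/R$.

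Every line parallel to $\nu$ therefore meets $\bigcup_tP_t$ in a set of length $O(\epsilon/R)$. The union is disjoint and has diameter $O(R)$, so $S\lesssim\epsilon R^{n-2}$. By Lemma IV.2, the squared size of the group is
$$
\lesssim\epsilon^{-n-1}\cdot R^{n+2}\cdot\epsilon R^{n-2}=\epsilon^{-n}R^{2n}.
$$
Taking square roots and summing over the groups proves the bound. ∎

## V. Algorithm Analysis: Convergence Result

Throughout this section, Assumptions II.1, II.2 and III.1 hold, $n\ge3$, and
$$
\text{either}\quad K\ge2,\ \beta>\frac n2,\qquad\text{or}\quad K=1,\ \beta>\frac n2+\frac14.\tag{12}
$$

### A. Local Errors Vanish on Average

We measure the error of agent $i$ with its true cost:
$$
\eta_i^t=(f_i+\mu_i^tg_i)(x_i^t)-\min_{X_i}(f_i+\mu_i^tg_i).
$$
These errors are nonnegative and uniformly bounded.

**Lemma V.1.** *Almost surely, $\frac1T\sum_{t<T}\eta_i^t\to0$ for every $i$.*

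*Proof.* We drop the index $i$. Enlarge $G\ge1$ so that $X\subset B(0,G)$ and $f,g$ are $G$-Lipschitz on $X$. Replace $f$ by $x\mapsto\min_{x'\in X}\{f(x')+G|x-x'|\}$, and likewise each $f^t$. These functions are unchanged on $X$, and they are convex and $G$-Lipschitz on $\mathbb R^n$.

Fix $\theta>0$ and call $t$ *bad* if $\eta^t\ge\theta$. Constants may now depend on $\theta$ and on the data of the problem and the algorithm. We will define a *success* that has conditional probability bounded below at each bad iteration, and then count the successes deterministically.

Let $I_j=\{t:2^j\le t+1<2^{j+1}\}$, and let $t\in I_j$ be bad. Contract a fixed ball in $X$ toward a minimizer of $f+\mu^tg$. This gives a ball of radius $\gtrsim1$ on which that function is at least $\theta/2$ below its value at $x^t$. Contract this ball toward $x^t$ with ratio $r_t/(r_0+2G)$. By convexity, we obtain a ball $W_t\subset X\cap B(x^t,r_t)$ of radius $\gtrsim r_t$ with
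$$
f+\mu^tg\le(f+\mu^tg)(x^t)-3\epsilon\quad\text{on }W_t.\tag{13}
$$
Here $\epsilon=c\,2^{-j/\beta}$, and the constant $c\in(0,1/2]$ is small enough that also $\epsilon\le r_t$.

*Case 1: $f^t(x^t)\ge f(x^t)-2\epsilon$.* Success means that the first new sample $z$ lies in $W_t$. Put $\psi_t(\mu)=\min_{Z^t}(f+\mu g)$. By (5), (13) and interpolation, a success gives $f(z)+\mu^tg(z)\le\psi_t(\mu^t)-\epsilon$. Hence
$$
\psi_{t+1}(\mu)\le\psi_t(\mu^t)-\epsilon+g(z)(\mu-\mu^t).
$$
Define $\Psi_t(w)=\max_{0\le\mu\le M}\{\psi_t(\mu)-(\mu-w)^2/2\}$. Completing the square gives
$$
\Psi_{t+1}(w)\le\Psi_t(w)-\epsilon+\tfrac12\big(w+g(z)-\mu^t\big)^2.
$$
Each success thus lowers $\Psi_t$ by at least $\epsilon/2$ on an interval of length $2\sqrt\epsilon$. These intervals lie in a fixed bounded interval, on which $\Psi_t$ is uniformly bounded and nonincreasing in $t$. Integration shows that $I_j$ contains $O(\epsilon^{-3/2})$ such successes.

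*Case 2: $f^t(x^t)<f(x^t)-2\epsilon$.* By contraction, $X\cap B(x^t,\epsilon/(2G))$ contains a ball $B(o,2h)$ with $h\gtrsim\epsilon$. Success requires the first new sample $z$ to lie in $B(o,h)$. In that case $f^t(z)\le f(z)-\epsilon$.

If $K\ge2$, we also impose a condition on the second sample $z'$. Let $\gamma$ be the subgradient of $f$ at $z$ of least norm. Let $\hat\gamma$ be a point farthest from $\gamma$ in the compact convex set
$$
V=\{\xi\in B(0,G):f(z)+\xi^\top(z''-z)\le f(z'')\ \text{ for all }z''\in Z^t\},
$$
which contains $\gamma$. Write $\hat\gamma-\gamma=|\hat\gamma-\gamma|\,\hat e$ with $|\hat e|=1$. We require
$$
0<|z'-z|\le h,\qquad e^\top\hat e\ge\tfrac12,\qquad\text{where }e=\frac{z'-z}{|z'-z|}.\tag{14}
$$

List the first samples of the Case 2 successes in $I_j$ as $z_1,\dots,z_m$, with least-norm subgradients $\gamma_s$. For $s<u$, let $\gamma_{su}$ be a subgradient at $z_s$ of the estimate in use when $z_u$ was drawn. Then $a_{su}$ lies below that estimate, and hence below $f$ at every sample from an earlier iteration. The sequence is therefore $\epsilon$-deceptive.

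For $K\ge2$ it is also balanced. Fix $s$ and use the notation of (14) for $z=z_s$. Put $R_s=\max_{u>s}|\gamma_{su}-\gamma_s|$, with $R_m=0$. The case $R_s=0$ is trivial. Otherwise, let $w=\gamma_{su}-\gamma_s$ attain the maximum.

- Suppose $e^\top w\le R_s/4$. Since $\gamma_{su}\in V$, we have $R_s\le|\hat\gamma-\gamma_s|$, so $\gamma_s+R_s\hat e\in V$. Take $\gamma_s^0=\gamma_s$, $\gamma_s^+=\gamma_s+R_s\hat e$ and $\gamma_s^-=\gamma_{su}$. By (14), the unit vectors $\hat e$ and $w/R_s$ are at distance at least $1/4$. Their normalized difference $\nu_s$ satisfies $\nu_s^\top\hat e=-\nu_s^\top w/R_s\ge1/8$, as required.
- Suppose $e^\top w>R_s/4$, and take $\xi\in\partial f(z')$. Then
$$\xi^\top(z'-z)\ge f(z')-f(z)\ge\gamma_{su}^\top(z'-z),$$
so $|\xi-\gamma_s|>R_s/4$. Also $\xi\in\partial_\epsilon f(z)$, because $2G|z'-z|\le\epsilon$. Let $\nu_s$ be the direction of $\xi-\gamma_s$. The slopes $\gamma_s^-=\gamma_s$, $\gamma_s^0=\gamma_s+R_s\nu_s/8$ and $\gamma_s^+=\gamma_s+R_s\nu_s/4$ all lie in $\partial_\epsilon f(z)$ and meet the requirements.

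*Counting.* Since $3/2\le n/2$, Propositions IV.3 and IV.4 and condition (12) show that $I_j$ contains $O(2^{j\sigma/\beta})$ successes for some $\sigma<\beta$. There are thus $o(T)$ successes before time $T$.

At a bad iteration, each required sample must fall in a subset of $X\cap B(x^t,r_t)$ of volume $\gtrsim r_t^n$. Conditionally on everything preceding step 4, success therefore has probability at least a constant $p>0$. By the strong law for bounded martingale differences, the number of successes and the sum of their conditional probabilities differ by $o(T)$ almost surely. Hence only $o(T)$ iterations are bad. Taking $\theta=1,1/2,1/3,\dots$ proves the lemma. ∎

### B. Convergence Theorem

**Theorem V.2.** *Let Assumptions II.1, II.2 and III.1 hold, let $n\ge3$, and let $K,\beta$ satisfy (12). Then, for every $r_0>0$, the sequences of Algorithm 1 almost surely satisfy:*

*(i) $\sum_i\big(f_i^t(x_i^t)+M\rho_i^t\big)\to f^\star$;*

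*(ii) every limit point of $x^t=(x_1^t,\dots,x_N^t)$ solves (1).*

*Proof.* We work on the event of Lemma V.1 and put $\eta^t=\sum_i\eta_i^t$. For $x\in X$ and $\sum_iy_i=b$, define
$$
F(x,y)=\sum_i\Big(f_i(x_i)+M\big(g_i(x_i)-y_i\big)_+\Big).
$$
Define $F^t$ in the same way with $f_i^t$ in place of $f_i$. We have
$$
F(x,y)\ge f^\star+(M-\mu^\star)\Big(\sum_ig_i(x_i)-b\Big)_+.
$$
The value $f^\star$ is attained at $(x^\star,y^\star)$ whenever $x^\star$ solves (1) and $y_i^\star\ge g_i(x_i^\star)$ for all $i$. Thus $\min F=f^\star$, and the $x$-part of every minimizer solves (1).

From (5) and $0\le\mu_i^t\le M$ we obtain, for all $(x,y)$,
$$
(\mu^t)^\top(y^t-y)\le F^t(x,y)-F^t(x^t,y^t),\tag{15}
$$
$$
(\mu^t)^\top(y^t-y)\le F(x,y)-F(x^t,y^t)+\eta^t.\tag{16}
$$
On vectors with zero sum, use the norm $\|v\|^2=v^\top L^\dagger v$, where $L^\dagger$ is the pseudoinverse. Step 3 gives
$$
\|y^{t+1}-y\|^2=\|y^t-y\|^2+2\alpha^t(\mu^t)^\top(y^t-y)+O\big((\alpha^t)^2\big).\tag{17}
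$$

Because $\sum_iy_i=b$, we have $F(x,y)\to\infty$ as $|y|\to\infty$, uniformly in $x$. By (16), the middle term of (17) with $y=y^\star$ is nonpositive when $y^t$ lies outside a bounded set. The increments of $y^t$ are bounded and $\sum_t(\alpha^t)^2<\infty$, so $y^t$ is bounded.

Summing (17) and using (16) gives
$$
\sum_{t<T}\alpha^t\big(F(x^t,y^t)-f^\star\big)\le O(1)+\sum_{t<T}\alpha^t\eta^t=o\Big(\sum_{t<T}\alpha^t\Big).
$$
The last step follows from Lemma V.1 by summation by parts, since $\alpha^t$ is nonincreasing and not summable. Consequently, the compact set $\Omega$ of limit points of $(x^t,y^t)$ at which $F=f^\star$ is nonempty.

It remains to treat the whole sequence. Let $\bar Z_i$ be the closure of $\bigcup_tZ_i^t$. Interpolation, compactness and the common Lipschitz bound imply $f_i^t\to f_i$ uniformly on $\bar Z_i$. Moreover, $x_i^t$ is within $r_t$ of $\bar Z_i$. Therefore
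$$
\sup_\Omega|F^t-f^\star|\to0,\qquad F^t(x^t,y^t)-F(x^t,y^t)\to0.\tag{18}
$$
Let $d_t=\min_{(x,y)\in\Omega}\|y^t-y\|$. Using a minimizing pair in (15) and (17), together with (18), yields
$$
d_{t+1}^2\le d_t^2-2\alpha^t\big(F(x^t,y^t)-f^\star-o(1)\big).
$$
Fix $\theta>0$. For all large $t$ with $d_t\ge\theta$, the bracket exceeds a positive constant. Otherwise, some limit point outside $\Omega$ would have $F=f^\star$. Since $\sum_t\alpha^t=\infty$, we have $d_t<\theta$ infinitely often. Since $d_t$ eventually cannot increase when $d_t\ge\theta$, and $|d_{t+1}-d_t|\to0$, we get $\limsup d_t\le\theta$. Thus $d_t\to0$.

Now (15) and (18) give $F(x^t,y^t)\le f^\star+O(d_t)+o(1)$, so $F(x^t,y^t)\to f^\star$. This proves (ii), and (i) follows from (5) and (18). ∎

## VI. Worst-case Examples

Let $n\ge3$. All agents have
$$
f_i(x)=f(x)=|x|^2/2,\qquad X_i=[-3,3]^n,
$$
and $g_i(x)$ is the first coordinate of $x$. Take $b=4N$ and $y_i^0=4$, and let $Z_i^0$ be the vertex set of the cube. Then $f^\star=0$. The allocation constraints are slack, so $\mu_i^t=\rho_i^t=0$, the allocations never change, and each agent minimizes its estimate over the cube. Any failure is thus caused by the learning mechanism alone.

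### A. Steering the Minimizer

For the quadratic cost,
$$
f(z)+\gamma^\top(x-z)=f(x)-\tfrac12\big(|x-\gamma|^2-|z-\gamma|^2\big).\tag{19}
$$
A slope $\gamma$ is therefore feasible for the sample $z$ in (2) exactly when $z$ is a nearest sample to $\gamma$. The next lemma, proved in the Appendix, shows that the examples need no unfavorable tie-breaking in (4).

**Lemma VI.1.** *Let $Z$ be a finite subset of the cube that contains its vertices but not the origin, and let $|x|\le2$. Suppose that each $z\in Z$ has a feasible slope, of norm at most $9n/2$, whose affine piece is below $\min_Zf$ at $x$, strictly. Then (2) has a solution with the same norm bound for which $x$ is the unique minimizer of (3).*

### B. Long Sequences in Thin Shells

Let $h\in[3/2,2]$. An **$(h,\delta)$-block** is a sequence with
$$
h\ge|x_1|\ge\dots\ge|x_m|\ge h-\delta
$$
in which every pair $s<t$ satisfies at least one of the following conditions.

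(a) $|x_s-x_t|\ge3\delta/4$.

(b) There is $\gamma$ with $|\gamma|\le3$ and $|x_s-\gamma|\ge1/3$ such that
$$
|x'-\gamma|\ge|x_s-\gamma|+\delta^2/4\tag{20}
$$
for every $x'=x_u$ with $u\le t$ and $u\ne s$, and for every $x'$ with $|x'|\ge h+\delta$.

A maximal $\delta$-separated subset of the sphere of radius $h$ is a block of length $\gtrsim\delta^{1-n}$ that uses only (a). Condition (b) lets us replace single points by small, strongly curved caps, each carrying many points.

**Lemma VI.2.** *For all $h\in[3/2,2]$ and all $\delta$ small enough in terms of $n$, there is an $(h,\delta)$-block of length $\gtrsim\delta^{-(n-1)-(n-1)/(2n)}$.*

*Proof.* Put $\lambda=\lfloor\delta^{-1/n}\rfloor\ge8$. List the points of the grid $\{1,\dots,\lambda\}^{n-1}$ as $p_1,p_2,\dots$ along a path with unit steps. For $1\le k\le\lambda^{n-1}$ and $q\in\mathbb Z^{n-1}$, let $\zeta=\delta(p_k+2\lambda q)$. Keep the pairs $(k,q)$ with $|\zeta|\le1/2$. Since $\lambda\delta$ is small, there are $\gtrsim\delta^{1-n}$ of them. For each pair define
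$$
\omega=\big(\zeta,\sqrt{1-|\zeta|^2}\big),\qquad h_k=h-k\lambda\delta^2,\qquad o=(h_k+1/\lambda)\,\omega.
$$
Here $h_k\ge h-\delta\ge1$ and $1\le|o|\le3$. The map $\zeta\mapsto\omega$ multiplies distances by a factor between $1$ and $2$.

Choose $\gtrsim\lambda^{(n-1)/2}$ unit vectors $\nu$ with $|\nu-\omega|\le\lambda\delta/8$ and mutual distances at least $\sqrt\lambda\,\delta$. The *cap* $(k,q)$ consists of the points $x=o-\nu/\lambda$. The total number of points is as claimed. From
$$
|x|^2=h_k^2+|o|\,|\nu-\omega|^2/\lambda
$$
we get $h_k\le|x|<h_{k-1}$, where $h_0=h$. Order all points by nonincreasing norm. The index $k$ is then nondecreasing along the sequence.

Each cap lies within $\delta/8$ of $h_k\omega$, and these points are $\delta$-separated. Pairs from different caps therefore satisfy (a).

Suppose that $x_s=x=o-\nu/\lambda$ and $x_t$ belong to the same cap $(k,q)$. We verify (b) with $\gamma=o-\nu/2$. Clearly $|\gamma|\le3$ and $|x-\gamma|=1/2-1/\lambda\ge1/3$. There are three kinds of points $x'$ to check.

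*Points of the same cap.* For $x'=o-\nu'/\lambda\ne x$,
$$
|x'-\gamma|^2=|x-\gamma|^2+|\nu-\nu'|^2/(2\lambda)\ge|x-\gamma|^2+\delta^2/2,
$$
which implies (20).

*Points of another cap $(j,q')$ with $j\le k$.* Let $o'$ be the center of that cap, and let $d=|o'-o|\ge\delta$. Since $|o'|\ge|o|\ge1$,
$$
\omega^\top(o'-o)=\frac{|o'|^2-|o|^2-d^2}{2|o|}\ge(k-j)\lambda\delta^2-\frac{d^2}2.
$$
Consequently,
$$
|o'-\gamma|^2-\frac14=d^2+\nu^\top(o'-o)\ge\frac{d^2}2+(k-j)\lambda\delta^2-\frac{\lambda\delta d}8.
$$
If $q'\ne q$, then $d\ge\lambda\delta$. If $q'=q$, the unit steps of the path give $d\le(k-j)(\lambda\delta^2+6\delta)\le7(k-j)\delta$. In both cases the right side is at least $3d^2/8\ge3\delta^2/8$. Hence $|o'-\gamma|\ge1/2+\delta^2/4$. Since $|x'-o'|=1/\lambda$, (20) follows.

*Points with $|x'|\ge h+\delta$.* We have
$$
|\gamma|^2=(|o|-\tfrac12)^2+\tfrac12|o|\,|\nu-\omega|^2.
$$
As $\lambda^2\delta\le1$, this gives $|\gamma|\le|o|-1/2+\delta/2$. Thus $|\gamma|+|x-\gamma|\le h+\delta/2$, and (20) follows from the triangle inequality. ∎

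### C. Lower Bound

**Theorem VI.3.** *Let $n\ge3$, and suppose that*
$$
\text{either}\quad K\ge2,\ \beta<\frac n2,\qquad\text{or}\quad K=1,\ \beta<\frac n2+\frac14-\frac1{4n}.
$$
*For every $r_0>0$, network and step-size sequence, there are an instance satisfying Assumption II.1 with $f_i(x)=|x|^2/2$, an initialization, and an oracle (2)–(3) satisfying Assumption II.2, with the following property. For every realization of the samples, each problem (4) has a unique primal-dual solution, and*
$$
\inf_{t\ge0}\ \sum_if_i(x_i^t)>f^\star.
$$

*Proof.* Dilating the instance above is equivalent to decreasing $r_0$, so we may assume that $r_0$ is as small as needed. Let $\sigma>\beta$ be the threshold in the statement for the given $K$. There are blocks of length at least $c\,\delta^{1-2\sigma}$, for a constant $c>0$. For $K\ge2$ we use the spherical blocks, which need only (a). For $K=1$ we use those of Lemma VI.2.

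We prescribe the iterates by concatenating blocks. A block starting at iteration $t$ has $r=r_t$ and $\delta=7\sqrt r$. The first block has $h=2$, and a block with parameters $(h,\delta)$ is followed by one with outer radius $h-3\delta$.

Blocks starting in the window $I_j=\{t:2^j\le t+1<2^{j+1}\}$ have $\delta\le\bar\delta_j=7\sqrt{r_0}\,2^{-j/(2\beta)}$. There are at most $1+2^j\bar\delta_j^{\,2\sigma-1}/c$ of them. At every stage of the construction, the sum of the values of $\delta$ used is therefore at most
$$
\sum_{j\ge0}\big(\bar\delta_j+2^j\bar\delta_j^{\,2\sigma}/c\big).
$$
This series converges because $\beta<\sigma$, and it is at most $1/6$ when $r_0$ is small. Thus $h\ge3/2$ throughout, the construction continues indefinitely, and all prescribed iterates have norm at least $1$.

It remains to show that the oracle can produce each prescribed iterate $x$, given that it has produced the earlier ones. Let $(h,\delta)$ and $r$ belong to the current block. The initial samples and the samples of earlier blocks have norm at least $h+\delta$. Those of the current block have norm at least $|x|-r$. Hence
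$$
\min_Zf\ge f(x)-2r.
$$
By (19) and Lemma VI.1, it suffices to give each sample $z$ a feasible slope $\gamma$, of norm at most $9n/2$, with
$$
|x-\gamma|^2-|z-\gamma|^2>4r.\tag{21}
$$

Suppose that $z$ predates the block, or was drawn around a point $x_s$ that satisfies (a) with $x$. Then $|x-z|\ge\delta/2$, and the gradient $\gamma=z$ satisfies (21).

Otherwise $K=1$, and $z$ is the only sample drawn around a point $x_s$ that satisfies (b) with $x$. Take $\gamma$ from (b). Each sample of the block is within $r$ of its iterate, and $\delta^2/4>2r$. By (20), $z$ is the nearest sample to $\gamma$, so $\gamma$ is feasible. Finally,
$$
|x-\gamma|-|z-\gamma|\ge\delta^2/4-r>8r,\qquad |x-\gamma|+|z-\gamma|\ge1/2,
$$
and multiplying these inequalities gives (21). ∎

The last step explains the role of a single sample. A second sample near $x_s$ could be closer to $\gamma$, which would make that slope infeasible for $z$.

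**Remark VI.4 (Discarding samples).** The experiments of [1] also delete old samples. If only the last $W$ samples are kept, with $W$ fixed, the scheme can fail for every $\beta$ and $K$. After a dilation, choose $W+1$ points on the unit sphere that are $7\sqrt{r_0}$-separated, and prescribe them cyclically. No retained sample was drawn around the next point $x$, so (21) holds with $\gamma=z$. Give one best sample the slope $0$, and all others their gradients. Then $x$ is a minimizer of (3), although it need not be the only one, and the iterates can cycle forever.

## VII. Conclusions

Under Assumptions II.1, II.2 and III.1, and for $n\ge3$, local sampling can replace uniform convergence of the cost estimates in distributed primal decomposition. With at least two samples per iteration, the radii may decay as $t^{-a}$ for every $0<a<2/n$, and no $a>2/n$ works for all interpolants. With one sample they must decay polynomially more slowly. In that case we have located the critical value of $\beta$ only within an interval of length $1/(4n)$. Its exact value, the boundary case $\beta=n/2$ for $K\ge2$, and the dimensions $n\le2$ remain open.

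## Appendix: Proof of Lemma VI.1

Choose $v\in[0,\min_Zf)$ that is at least the value at $x$ of every given affine piece. Define
$$
\Pi=\{\gamma:v+\gamma^\top(z-x)\le f(z)\ \text{ for all }z\in Z\}.
$$
The origin is interior to $\Pi$. The cube contains $B(x,1)$ and $f=9n/2$ at its vertices, so $\Pi\subset B(0,9n/2)$.

Each facet of the polytope $\Pi$ is defined by the inequality of a sample, and distinct facets have distinct samples. A point of the facet of $z$ is a feasible slope for $z$, and its affine piece has value $v$ at $x$.

Take a vertex $w$ of $\Pi$ and $n$ distinct facets containing it. The hyperplane of a facet misses the origin, so the part of each of these facets near $w$ spans $\mathbb R^n$. We can therefore choose linearly independent $w_1,\dots,w_n$ arbitrarily close to $w$, one on each facet.

Let $w_0$ be the point where the ray from the origin in direction $-\sum_{j=1}^nw_j$ leaves $\Pi$. If the facet of $z$ contains $w$, then $w^\top(z-x)=f(z)-v>0$. For $w_1,\dots,w_n$ close enough to $w$, this implies $w_0^\top(z-x)<0$. Hence $w_0$ lies on a facet different from the first $n$.

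Assign $w_0,\dots,w_n$ to the $n+1$ corresponding samples and keep all other slopes. The resulting estimate equals $v$ at $x$, and these $n+1$ pieces are active there. The origin is interior to the convex hull of their slopes, so $x$ is the unique minimizer. ∎

## References

[1] A. Camisa, A. Benevento, and G. Notarstefano, "Constraint-coupled optimization with unknown costs: A distributed primal decomposition approach," arXiv:2104.06341, 2021.

[2] I. Notarnicola and G. Notarstefano, "Constraint-coupled distributed optimization: A relaxation and duality approach," *IEEE Trans. Control Netw. Syst.*, vol. 7, no. 1, pp. 483–492, 2020.

[3] A. Camisa, F. Farina, I. Notarnicola, and G. Notarstefano, "Distributed constraint-coupled optimization via primal decomposition over random time-varying graphs," arXiv:2010.14489, 2020.

[4] I. Notarnicola, A. Simonetto, F. Farina, and G. Notarstefano, "Distributed personalized gradient tracking with convex parametric models," arXiv:2008.04363, 2020.

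[5] A. Simonetto, "Smooth strongly convex regression," arXiv:2003.00771, 2020.

[6] P. Kerger, "Closing the oracle-complexity gap in derivative-free convex optimization: A near-quadratic lower bound from exact function values," arXiv:2607.13335, 2026.

[7] J. E. Kelley, "The cutting-plane method for solving convex programs," *J. SIAM*, vol. 8, no. 4, pp. 703–712, 1960.

[8] R. M. Dudley, "Metric entropy of some classes of sets with differentiable boundaries," *J. Approx. Theory*, vol. 10, pp. 227–236, 1974.

[9] E. M. Bronshtein and L. D. Ivanov, "The approximation of convex sets by polyhedra," *Siberian Math. J.*, vol. 16, pp. 852–853, 1975.

[10] Y. Nesterov, *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[11] D. Russo and B. Van Roy, "Eluder dimension and the sample complexity of optimistic exploration," in *Advances in Neural Information Processing Systems*, 2013.

[12] S. Arya, G. D. da Fonseca, and D. M. Mount, "Polytope approximation and the Mahler volume," in *Proc. ACM-SIAM Symp. Discrete Algorithms*, 2012.

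[13] J. C. Duchi, M. I. Jordan, M. J. Wainwright, and A. Wibisono, "Optimal rates for zero-order convex optimization: The power of two function evaluations," *IEEE Trans. Inf. Theory*, vol. 61, no. 5, pp. 2788–2806, 2015.
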